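\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\Eopt}{\mathcal{E}^{*}}
\newcommand{\Ew}{\tilde{\mathcal{E}}}

\begin{document}
\title{De-anonymization with Overlapping Communities:\\ Sharp Threshold and Optimal Error Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An adversary can re-identify the users of an anonymized social network by aligning it with a correlated network, and overlapping community memberships serve as side information. Fu et al.\ proposed the weighted-edge matching problem (WEMP) for this task and stated sufficient conditions for its solution to mismatch $o(n)$ of the $n$ users.

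We determine when this happens and how many users are mismatched. (i) We give finite-$n$ bounds for arbitrary community structure, which yield a sharp threshold in the overlapping block model of Fu et al. (ii) When the observed networks have vanishing edge probabilities, we bound the error of WEMP from above, and the minimum mean square error from below, by explicit formulas. The bounds agree in polynomial order for both sparse and dense underlying networks, up to an arbitrarily small change in signal strength and an additive term counting the distinct membership patterns. Even for dense Erd\H{o}s--R\'enyi graphs, this gives the optimal error exponent between the almost exact and exact recovery thresholds of Wu, Xu and Yu.
\end{abstract}

\section{Introduction}
Removing names from a social network does little for privacy if the same users appear in a second network where their identities are known \cite{NS}. In the standard model \cite{PG}, a published network $G_1$ and an auxiliary network $G_2$ keep each edge of an underlying network with probabilities $s_1$ and $s_2$. The adversary looks for the correspondence between their nodes.

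Fu, Wu, Hu, Fu and Wang \cite{Fu} studied this problem when users belong to several communities and the adversary sees the memberships. Their benchmark is the minimum mean square error (MMSE), the least possible expected number of mismatched users. Their estimator solves the weighted-edge matching problem (WEMP). Their main result \cite[Theorem 3]{Fu} states that, under four conditions, WEMP mismatches $o(n)$ users.

That result leaves three matters open. \underline{(i) Threshold:} the conditions come with no converse, and for $s_1=s_2=s$ they require $s\to1$ (see Section~\ref{sec:thr}). \underline{(ii) Rate:} the true order of the error is not identified, so WEMP might make polynomially more mistakes than necessary. \underline{(iii) Overlap:} its benefit is not quantified. Our contributions address these in turn.

\underline{1. On the threshold,} Theorem~\ref{th:thr} shows that the deciding quantity is the largest excess, over sets of users, of the entropy of their identities over the information in their edges. It holds for every instance of the model.

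\underline{2. On the rate,} Theorem~\ref{th:rate}, our main result, gives the polynomial order of the error and shows that WEMP attains it. The number and sizes of the communities are arbitrary. Besides the collective failures measured in Theorem~\ref{th:thr}, user $i$ contributes $e^{-u_i}$ to the error, where
\[
u_i=\sup_{0\le\lambda<1/2}\frac{D_i(\lambda)-\lambda\log m_i}{1-2\lambda},\qquad
D_i(\lambda)=s_1s_2\sum_{j\ne i}p_{ij}\big(1-\lambda+\lambda p_{ij}-p_{ij}^{\lambda}\big).
\]
Here $p_{ij}$ is the underlying edge probability and $m_i$ is the number of users with the same memberships as $i$.

\underline{3. On overlap,} we evaluate both theorems in closed form. For example, memberships of entropy $\gamma\log n$ per user lower the edge information needed by exactly the factor $1-\gamma$ (Corollary~\ref{cor:grow}).

The results are statistical. They concern an exact minimizer of WEMP, and we make no claim about the time needed to find one.

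\section{Related Works}
For Erd\H{o}s--R\'enyi graphs, Pedarsani and Grossglauser \cite{PG} began the study of seedless matching. Cullina and Kiyavash \cite{CK} found the exact recovery threshold for sparse graphs, and Cullina et al.\ \cite{CKMP} the almost exact one. Wu, Xu and Yu \cite{WXY} treated dense graphs. For constant $p$ they located almost exact recovery at $nps^2(\log\frac1p-1+p)=2\log n$ and exact recovery at $nps^2(1-\sqrt p)^2=\log n$. To our knowledge, the order of the error between these two thresholds has not been determined. Ding and Du \cite{DD} and Du \cite{Du} described partial recovery in sparse graphs through dense subgraphs of the intersection graph.

For inhomogeneous graphs without side information, R\'acz and Sridhar \cite{RS} analyzed the $k$-core estimator, and Vassaux \cite{Va} gave a criterion based on balanced loads. Their explicit degree conditions concern sparse networks, such as those with edge probabilities at most $n^{-\alpha}$, $\alpha>1/2$. In two-community models of logarithmic degree, Gaudio, R\'acz and Sridhar \cite{GRS} showed that the $k$-core misses about as many nodes as are isolated in the intersection graph. For observed communities, Onaran, Garg and Erkip \cite{OGE} derived the weighted cost as a maximum a posteriori rule and gave sufficient conditions for exact recovery.

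The closest result on rates concerns a linear assignment problem. Dai, Cullina and Kiyavash \cite{DCK} found the error exponent of Gaussian planted matching, together with achievability bounds for Gaussian database alignment. Substituting a multiple of $\lambda(1-\lambda)$ for $D_i$ in our formula gives their elliptic boundary. Graph matching has the extra difficulty that the neighbors which identify a user may themselves be mismatched.

We borrow several tools. The decomposition into orbits of node pairs is from \cite{CK,WXY}, and the observation that permutations with short cycles are few enough to offset their larger moments is used in \cite{DD}. The singular values in Lemma~\ref{lem:transfer} appear in database alignment \cite{CMK}. Controlling maximum likelihood decoding through an erasure channel is an idea from coding theory \cite{HSS}. The symmetry \eqref{eq:nish} is the Nishimori identity.

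\section{Preliminaries}
\subsection{Definitions}
Logarithms are natural, $\Ent$ is Shannon entropy and $h_{\rm b}$ is binary entropy. A \emph{pair} is a two-element subset of $V=\{1,\dots,n\}$, and $\partial S$ is the set of pairs that meet $S\subseteq V$.

\begin{definition}(\textbf{Orbits})
A permutation $\sigma$ of $V$ also acts on pairs. We write $k_i$ and $k_e$ for the orbit lengths of a node $i$ and a pair $e$, and $S_\sigma=\{i:\sigma i\neq i\}$.
\end{definition}
Every pair of $\partial S_\sigma$ is moved by $\sigma$, except those that form a $2$-cycle of $\sigma$. These exceptions are disjoint.

\subsection{Lemmas}
\begin{lemma}(\textbf{Selection Inequality})\label{lem:sel}
Let $Y(\omega)$ be finitely many random variables with $\E e^{Y(\omega)}\le1$. Every random index $\hat\omega$ satisfies $\E Y(\hat\omega)\le\Ent(\hat\omega)$.
\end{lemma}
\begin{proof}
If $\mu$ is the law of $\hat\omega$, then $\E[Y(\hat\omega)+\log\mu(\hat\omega)]\le\E\log\sum_\omega\mu(\omega)e^{Y(\omega)}\le0$ by Jensen's inequality.
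\end{proof}

\begin{lemma}(\textbf{Fano's Inequality} \cite{CT})\label{lem:fano}
If a variable with $m$ possible values can be guessed from some data with error probability $r$, its entropy given the data is at most $r\log m+h_{\rm b}(r)$.
\end{lemma}

\section{Models and Definitions}
\subsection{Social Network Models}
We use the model of \cite{Fu}. Node $i$ has a membership vector $\boldsymbol C_i\in\{0,1\}^Q$, observed in both networks, and we condition on these vectors. Nodes with the same vector form a \emph{class}. The classes are $V_1,\dots,V_K$. Let $m_i$ be the size of the class of $i$, and put $h_i=\log m_i$ and $h(S)=\sum_{i\in S}h_i$.

The underlying network contains each pair $e$ independently with a probability $p_e\in(0,1]$ that depends only on the classes of its endpoints. The networks $G_1,G_2$ keep its edges independently with probabilities $s_1,s_2\in(0,1)$. Then $G_2$ is relabeled by $\pi_0$, drawn uniformly from the group $\Gamma$ of class-preserving permutations. All parameters may depend on $n$. We set
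\[
s=\max(s_1,s_2),\quad q=s\max_ep_e,\quad \rho_e=p_es_1s_2,\quad \kappa_i=\sum_{j\neq i}\rho_{ij},\quad\kappa(S)=\sum_{i\in S}\kappa_i .
\]
Let $A_e$ indicate that $e$ is an edge of $G_1$, and $B_e$ that $\pi_0e$ is an edge of $G_2$. The vectors $(A_e,B_e)$ are independent, and $\kappa_i$ is the expected number of common edges at $i$. Let $P_e$ be the law of $(A_e,B_e)$, let $\bar P_e$ be the product of its marginals, and put $L_e=P_e/\bar P_e$ and $z_e=\log L_e(A_e,B_e)$.

\subsection{Social Network De-anonymization}
We describe a candidate mapping $\pi\in\Gamma$ by $\sigma=\pi_0^{-1}\pi$. Its \emph{node mapping error} (NME), the number of nodes with $\pi(i)\ne\pi_0(i)$, is $|S_\sigma|$.

\begin{definition}(\textbf{WEMP and MMSE} \cite{Fu})
WEMP returns a minimizer over $\Gamma$ of
\[
\sum_e w_e|A_e-B_{\sigma e}|,\qquad w_e=\log\frac{1-p_e(s_1+s_2-s_1s_2)}{p_e(1-s_1)(1-s_2)}\ge0,
\]
with any rule for ties. Its expected NME is $\Ew$. The MMSE $\Eopt$ is the least expected NME of any estimator.
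\end{definition}

Put $\ell_e(\sigma)=\log L_e(A_e,B_{\sigma e})$ and $\Delta(\sigma)=\sum_e(\ell_e(\sigma)-z_e)$. The posterior probability of a candidate is proportional to $e^{\Delta(\sigma)}$. Since $w_e$ is the log odds ratio of $P_e$ and $P_{\sigma e}=P_e$,
\begin{equation}\label{eq:delta}
\Delta(\sigma)=\sum_ew_eA_e(B_{\sigma e}-B_e).
\end{equation}
Thus WEMP maximizes $\Delta$, and its output $\tilde\sigma$ has $\Delta(\tilde\sigma)\ge0$. Define
\[
H=\Ent(\pi_0\mid G_1,G_2)=\E\log\sum_{\sigma\in\Gamma}e^{\Delta(\sigma)} .
\]
Applying Lemma~\ref{lem:fano} to each $\pi_0(i)$, with $h_{\rm b}(r)\le r\log n+1/n$, gives
\begin{equation}\label{eq:fano}
H\le2\Eopt\log n+1 .
\end{equation}

\begin{definition}(\textbf{Information Deficit})
For $\tau\in[2,\infty]$ and $t>0$, let
\[
I^\tau_e=\E\min(z_e,\tau),\qquad I^\tau(S)=\sum_{e\in\partial S}I^\tau_e,\qquad \Lambda_\tau(t)=\max_{S\subseteq V}\,[h(S)-tI^\tau(S)].
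\]
\end{definition}
Here $I_e^\infty$ is the mutual information of $A_e$ and $B_e$. Since $\E e^{-z_e}=1$, we have $I^\tau_e=\E\psi(z_e)$ with $\psi(z)=\min(z,\tau)-1+e^{-z}\ge0$. So $I^\tau(S)$ is submodular and the maximizers are closed under union. By symmetry, the largest maximizer is a union of classes.

We have $L_e(1,1)=1/p_e$, and $P_e-\bar P_e=\pm\rho_e(1-p_e)$ in each of the four cells. If $q\le0.1$, the three cells other than $(1,1)$ therefore satisfy
\begin{equation}\label{eq:cells}
\sum\bar P_e\,(L_e-1)^2\le\frac{\rho_e(s_1+s_2+\rho_e)}{(1-q)^2}\le4s\rho_e .
\end{equation}
As $L\psi(\log L)\le(L-1)^2$, it follows that
\begin{equation}\label{eq:I}
0\le I^\tau_e-\rho_e\big(\min(\log\tfrac1{p_e},\tau)-1+p_e\big)\le4s\rho_e .
\end{equation}

\section{Threshold Aspect of De-anonymization Problem}\label{sec:thr}
In this section we show that the information deficit decides whether the relative NME vanishes. We first give a lower bound on entropy. For $N\subseteq V$, let $\Gamma_N$ be the subgroup of $\Gamma$ fixing every node outside $N$, and let $\mathcal Z_N=\sum_{\sigma\in\Gamma_N}e^{\Delta(\sigma)}$. For a union of classes $U$, the quantity $H_U=\E\log\mathcal Z_U$ is the entropy of $\pi_0$ given the networks and the values of $\pi_0$ outside $U$. The chain rule gives $H=H_V\ge\sum_aH_{V_a}$.

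\begin{lemma}\label{lem:amb}
Every random set $N\subseteq U$ satisfies
$H_U\ge\E\big[\log|\Gamma_N|-\sum_{e\in\partial N}z_e\big]-\Ent(N)$.
\end{lemma}
\begin{proof}
Fix $N$. The density $\exp(-\sum_{\partial N}z_e)$ replaces $P_e$ by $\bar P_e$ on $\partial N$. The new law is invariant under relabeling $B$ by $\Gamma_N$. Under it, the share $1/\mathcal Z_N$ of the identity in the total likelihood of $\Gamma_N$ has mean $1/|\Gamma_N|$. Hence $Y(N)=\log|\Gamma_N|-\sum_{\partial N}z_e-\log\mathcal Z_N$ has $\E e^{Y(N)}=1$. Apply Lemma~\ref{lem:sel} and $\mathcal Z_N\le\mathcal Z_U$.
\end{proof}

\begin{theorem}\label{th:thr}
In every instance, for $2\le\tau<\infty$ and $0<\epsilon\le1/2$, with probability at least $1-2e^{-n}$,
\[
h(S_{\tilde\sigma})\le\frac{6\Lambda_\tau(1-\epsilon)}{\epsilon}+\frac{20n\tau}{\epsilon^2}.
\]
Conversely, the set $S$ of nodes mismatched by any estimator satisfies $\E h(S)\ge\Lambda_\infty(1)-2n$.
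\end{theorem}

\begin{proof}
The proof has four parts.

\underline{1. Wrong Mappings.}
Fix $\sigma$ and an orbit of $k$ pairs, indexed cyclically. The mean of $\exp\sum(\ell_e(\sigma)-z_e/k)$ over this orbit is
\[
\E_{\bar P}\prod_jL(A_j,B_{j+1})\prod_jL(A_j,B_j)^{1-1/k}
\le\frac1k\sum_{l=1}^k\E_{\bar P}\prod_jL(A_j,B_{j+1})\prod_{j\neq l}L(A_j,B_j)=1 .
\]
The inequality is AM--GM. Each term on the right is a product along a path, and equals $1$ by integrating from one end. Also, summing $m^{\#\text{cycles}}$ over the permutations of $m$ points gives $m(m+1)\cdots(2m-1)$. Hence $\sum_{\sigma\in\Gamma}\exp(-\sum_i(1-1/k_i)h_i)\le2^n$. By Markov's inequality, with probability at least $1-e^{-n}$, every $\sigma$ satisfies
\begin{equation}\label{eq:ev1}
\Delta(\sigma)+\sum_e(1-1/k_e)z_e\le\sum_i(1-1/k_i)h_i+2n .
\end{equation}

\underline{2. The True Mapping.}
Write $\bar z=\min(z,\tau)$. For $0<\theta\le1$ we have $e^{-\theta\bar z}\le1-\theta\bar z+\theta^2\tau\psi(z)$. For $z\le0$ this follows from the power series. For $z>0$ it follows from $\bar z^2/2\le\tau\psi(z)$, which holds because $\psi(z)\ge z^2/(2+z)$ on $[0,\tau]$ and $\psi\ge\tau-1$ beyond $\tau$. With $\theta=\epsilon/(2\tau)$ we get $\E e^{-\theta\bar z_e}\le\exp(-\theta(1-\epsilon/2)I^\tau_e)$. By a union bound, with probability at least $1-e^{-n}$, every $S$ satisfies
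\begin{equation}\label{eq:ev2}
\sum_{e\in\partial S}\bar z_e\ge(1-\epsilon/2)I^\tau(S)-4n\tau/\epsilon .
\end{equation}

\underline{3. Averaging over Powers.}
Let $S_r=S_{\tilde\sigma^r}$, and let $\langle\cdot\rangle$ be the average over $1\le r\le n!$. A node or pair of orbit length $k$ is moved by a fraction $1-1/k$ of these powers. Since $\Delta(\tilde\sigma)\ge0$, \eqref{eq:ev1} gives
\[
\Big\langle\sum_{e:\,\tilde\sigma^re\neq e}z_e\Big\rangle\le\langle h(S_r)\rangle+2n.
\]
The inner sum is at least $\sum_{\partial S_r}\bar z_e-n\tau/2$. So \eqref{eq:ev2} yields $\langle(1-\epsilon/2)I^\tau(S_r)-h(S_r)\rangle\le5n\tau/\epsilon$. By the definition of the deficit,
\begin{equation}\label{eq:def}
(1-\epsilon/2)I^\tau(S)\ge(1+\epsilon/2)h(S)-\tfrac32\Lambda_\tau(1-\epsilon).
\end{equation}
Together with $\langle h(S_r)\rangle\ge h(S_{\tilde\sigma})/2$, this proves the first claim.

\underline{4. Converse.}
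Apply Lemma~\ref{lem:amb} with $U=V$ and $N$ a fixed maximizer for $\Lambda_\infty(1)$. Since $\log j!\ge j\log m-m$, we get $H\ge\Lambda_\infty(1)-n$. Lemma~\ref{lem:fano} gives $H\le\E h(S)+n\log2$.
\end{proof}

\textbf{Remark:} The conditions of \cite[Theorem 3]{Fu} involve a quantity $K_0$ of order $\min_ew_ep_e\cdot\min(s_1,s_2)$, and the third asks that the true mapping have cost $o(K_0n^2)$. For $s_1=s_2=s$ the mean cost is $\sum_e2w_ep_es(1-s)$, so in the mean this forces $s\to1$. As stated, the conditions also lack a lower bound on information. They hold with high probability for one class with $p=n^{-3/2}$ and $s=1-1/\log n$, where almost all nodes are isolated and no estimator succeeds. The deficit supplies the missing hypothesis.

\section{Rate Aspect of De-anonymization Problem}\label{sec:rate}
Theorem~\ref{th:thr} cannot resolve errors below $n/\log n$. In this section we work at every polynomial scale, under the assumption
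\begin{equation}\label{eq:ass}
q\to0\qquad\text{and}\qquad\max_ep_e\le1-c\ \text{ for a fixed }c>0 .
\end{equation}
This allows vanishing $p_e$ with arbitrary sampling rates, and also constant $p_e$ with vanishing sampling rates.

\subsection{The Optimal Order of NME}
\begin{definition}(\textbf{Individual Error})
Let $D_i(\lambda)=\sum_{j\ne i}\rho_{ij}(1-\lambda+\lambda p_{ij}-p_{ij}^\lambda)$, and
\[
u_i(t)=\sup_{0\le\lambda<1/2}\frac{tD_i(\lambda)-\lambda h_i}{1-2\lambda}\in[0,\infty],\qquad R(t)=\sum_ie^{-u_i(t)} .
\]
\end{definition}
The function $D_i$ is concave and vanishes at $0$ and $1$. With $c_1=(1-\sqrt{1-c})^2$, for $0<\lambda\le1/2$,
\begin{equation}\label{eq:D}
D_i(\lambda)\le\kappa_i,\qquad D_i(\lambda)/\lambda\ge2D_i(1/2)\ge c_1\kappa_i .
\end{equation}

\begin{theorem}\label{th:rate}
Assume \eqref{eq:ass}. For all fixed $0<\epsilon\le1/2$ and $2\le\tau<\infty$,
\[
n^{-o(1)}\big[\Lambda_\infty(1+\epsilon)+R(1+\epsilon)\big]\le K+\Eopt\le K+\Ew\le n^{o(1)}\big[K+\Lambda_\tau(1-\epsilon)+R(1-\epsilon)\big].
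\]
\end{theorem}

If the $p_e$ are bounded below, then $\Lambda_\tau=\Lambda_\infty$ for a constant $\tau$, and the two sides differ only through $\epsilon$ and $K$. If $\max_ep_e\to0$, both sides reduce to one expression (Corollary~\ref{cor:sparse}).

For the upper bound we first control WEMP by an entropy. We then bound that entropy by studying a sample from the posterior, whose symmetry lets us test each class with its own value of $\lambda$.

\subsection{From WEMP to Entropy}
\begin{lemma}\label{lem:transfer}
Let $0<\xi<1$, and let $H^\xi$ be the value of $H$ at sampling rates $(1-\xi)s_1,(1-\xi)s_2$. Put
$b_e=\frac12\big(\sqrt{P_e(0,0)P_e(1,1)}-\sqrt{P_e(0,1)P_e(1,0)}\big)^2$. Then
$\xi^2\,\E\sum_{e:\,\tilde\sigma e\ne e}b_e\le H^\xi$.
\end{lemma}
\begin{proof}
Erase each edge indicator of each network independently with probability $\xi$. Let $\Delta^\circ(\sigma)$ be $\Delta(\sigma)$ without the terms $\ell_e(\sigma)$ and $z_e$ that involve an erased indicator. The entropy of $\pi_0$ given the erased networks is $\E\log\sum_\sigma e^{\Delta^\circ(\sigma)}$. It is at most $H^\xi$, since replacing erasures by zeros produces the model with the lower rates.

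Let $F$ be the set of pairs at which both $A_e$ and $B_e$ are erased, and put
\[
Y(\sigma)=\sum_{e\in F,\ \sigma e\neq e}\Big[\frac{\ell_e(\sigma)+\ell_{\sigma^{-1}e}(\sigma)}4-\frac{z_e}2+b_e\Big].
\]
Condition on the erasure pattern and on all $(A_e,B_e)$ with $e\notin F$. This fixes $\Delta^\circ$. We claim that $e^{Y(\sigma)}$ has conditional mean at most $1$.

The mean factorizes over the maximal runs of consecutive pairs of $F$ in each orbit. View $\sqrt L$ as the kernel of an operator between the $L^2$ spaces of the two marginals. Its singular values $\varsigma_1\ge\varsigma_2$ are those of the matrix with entries $\sqrt{P(\cdot,\cdot)}$. So $\varsigma_1^2+\varsigma_2^2=1$ and $\varsigma_1^2\varsigma_2^2=2b$, whence $\varsigma_1\le e^{-b}$. After a change of measure to $\bar P$, a run of $l$ pairs that is not a whole orbit gives a chain of $2l-1$ such kernels. At its ends are two functions $L^{1/4}$ with one argument fixed, each of norm at most $1$. Its factor is thus at most $\varsigma_1^{2l-1}e^{lb}\le1$. A whole orbit of length $l\ge2$ gives $(\varsigma_1^{2l}+\varsigma_2^{2l})e^{lb}\le\varsigma_1^{2l-2}e^{lb}\le1$. This proves the claim.

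By Jensen's inequality, $\E[\Delta^\circ(\tilde\sigma)+Y(\tilde\sigma)]\le\E\log\sum_\sigma e^{\Delta^\circ(\sigma)+Y(\sigma)}\le H^\xi$. The erasures are independent of $(A,B,\tilde\sigma)$. Averaging over them turns the left side into
$\big((1-\xi)^2+\xi^2/2\big)\E\Delta(\tilde\sigma)+\xi^2\E\sum_{\tilde\sigma e\neq e}b_e$, and $\Delta(\tilde\sigma)\ge0$.
\end{proof}

\subsection{Upper Bound on NME}
We use the bounded statistics
\[
x_e=(A_e-p_es_1)(B_{\sigma e}-p_es_2),\qquad y_e=(A_e-p_es_1)(B_e-p_es_2).
\]

\begin{lemma}\label{lem:poi}
Suppose $q\to0$. Fix $M$ and $\sigma\in\Gamma$. Let $F$ be a union of pair orbits of length at least $2$, and let $\alpha_e,\beta_e\in[-M,M]$ be constant on orbits. Then
\[
\log\E\exp\sum_{e\in F}(\alpha_ex_e+\beta_ey_e)\le\sum_{e\in F}\rho_e\big[p_e(e^{\alpha_e}-1-\alpha_e)+e^{\beta_e}-1-\beta_ep_e+O_M(q)\big].
\]
If all $\alpha_e=0$, this holds for any set $F$ and any $\beta_e\in[-M,M]$.
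\end{lemma}
\begin{proof}
Consider one orbit of length $k$, and write $q_1=ps_1$, $q_2=ps_2$, so that $q_1q_2=\rho p$. The exponent equals $\alpha\sum_jA_jB_{j+1}+\sum_j\chi(A_j,B_j)$, where
$\chi(A,B)=\beta AB-(\alpha+\beta)(q_2A+q_1B-q_1q_2)$. Expanding over the four cells,
\[
\E e^\chi=1+\rho(e^\beta-1)-(\alpha+\beta)\rho p+O(\rho q).
\]
By independence this settles the case $\alpha=0$.

In general, tilt each $(A_j,B_j)$ by $e^\chi$. The new marginal means are $\hat q_l=q_l(1+O(q))+O(\rho)$, so $\hat q_1\hat q_2=\rho p+O(\rho q)$. The new mean $\hat\rho$ of $A_jB_j$ is $O(\rho)$. With $g=e^\alpha-1$, expanding the product shows that the tilted mean of $\prod_j(1+gA_jB_{j+1})$ is
\[
\operatorname{tr}\begin{pmatrix}1&g\hat q_1\\ \hat q_2&g\hat\rho\end{pmatrix}^{k}.
\]
The eigenvalues are $1+g\hat q_1\hat q_2+O(\rho^2)$ and $O(\rho)$. For $k\ge2$ the trace is at most the $k/2$-th power of their sum of squares, hence at most $\exp(k\rho(gp+O(q)))$. Multiply by $(\E e^\chi)^k$ and take the product over orbits.
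\end{proof}

For a constant $T\ge2$ put $v_e=\min(\log\frac1{p_e},T)$ and $J_e=\rho_e(v_e-1+p_e)$. Since $\log\frac1p-1+p\ge(1-\sqrt p)^2$, we have $J_e\ge c_1\rho_e$. Define $J(S)$ and $\Lambda^J(t)$ as before, with $J_e$ in place of $I_e^\tau$.

\begin{proposition}\label{prop:H}
Assume \eqref{eq:ass} and fix $\epsilon,\delta\in(0,1/2]$. For every sufficiently large constant $T$,
\[
H=O\big(\Lambda^J(1-\epsilon)+n^\delta(K+R(1-\epsilon))\log n\big).
\]
\end{proposition}
\begin{proof}
Let $\lambda_0=\min(\epsilon,\delta)/4$, and take $T$ with $e^{-\lambda_0T}/\lambda_0\le\epsilon c_1/4$. Three more constants $\beta\ge1$ and $\eta,\theta\in(0,1)$ are chosen at the end.

Draw $\pi$ from the posterior, and let $\sigma=\pi_0^{-1}\pi$ and $S=S_\sigma$. Given the networks, $\pi$ and $\pi_0$ are independent and identically distributed. Exchanging them preserves $S$ and exchanges $x_e$ with $y_e$. So for any coefficients depending only on $S$,
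\begin{equation}\label{eq:nish}
\E\sum_ec_e(S)\,x_e=\E\sum_ec_e(S)\,y_e .
\end{equation}
Put $\Psi=\E\kappa(S)+(\E|S|+K)\log n$. At most $m^j$ permutations of $m$ points move exactly $j$ of them. Therefore
\begin{equation}\label{eq:ent}
H=\Ent(\sigma\mid G_1,G_2,\pi_0)\le\Ent(\sigma)\le\E h(S)+K\log(n+1)\le2\Psi .
\end{equation}
We bound $\Psi$ in five parts.

\underline{1. Choice of Tests.}
Let $S'$ be the part of $S$ in the classes with $|S\cap V_a|>\eta|V_a|$, and let $S''=S\setminus S'$. The probability $r_i=\Pr(i\in S'')$ is constant on classes. Call $i$ \emph{exempt} if $h_i<\delta\log n$ or $r_i\le n^\delta e^{-u_i(1-\epsilon)}$. Then
\begin{equation}\label{eq:ex}
\sum_{i\text{ exempt}}r_i\le n^\delta(K+R(1-\epsilon)).
\end{equation}
For exempt $i$ set $\lambda_i=1/2$. For any other $i$, some $\lambda<1/2$ satisfies
$(1-\epsilon)D_i(\lambda)>\lambda h_i+(1-2\lambda)(\log\frac1{r_i}+\delta\log n)$.
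Set $\lambda_i=\max(\lambda,\lambda_0)$, with the same choice throughout the class. If $\lambda<\lambda_0$, then $D_i(\lambda_0)\ge(1-\lambda_0)D_i(\lambda)$ by concavity, and $\lambda_0h_i\le(1-2\lambda_0)\delta\log n$. So in either case
\begin{equation}\label{eq:lam}
(1-\epsilon/2)D_i(\lambda_i)\ge\lambda_ih_i+(1-2\lambda_i)\log\tfrac1{r_i}.
\end{equation}
By \eqref{eq:D}, every non-exempt node has $\kappa_i\ge\lambda_0\delta\log n$.

\underline{2. The Basic Inequality.}
Split $\partial S$ into three $\sigma$-invariant sets: $F_1=\partial S'\setminus\partial S''$, the set $F_2$ of pairs joining $S''$ to $V\setminus S$, and the set $F_3$ of pairs inside $S$ that meet $S''$. Omitting the pair index on $\rho,p,v$, define
\[
g_e=-\rho p(e^v-1-v),\quad g^x_{ij}=-\rho p\big(e^{(1-\lambda_i)v}-1-(1-\lambda_i)v\big),\quad g^y_{ij}=\rho\big(1-e^{-\lambda_iv}-\lambda_ivp\big).
\]
For each fixed $\sigma$, use Lemma~\ref{lem:poi} with $(\alpha_e,\beta_e)=(v_e,0)$ on the moved pairs of $F_1$, and with $((1-\lambda_i)v_e,-\lambda_iv_e)$ on $e=ij\in F_2$, $i\in S''$. The unmoved pairs of $F_1$ contribute at most $T|S|$ to $\sum v_ex_e$. Lemma~\ref{lem:sel} and then \eqref{eq:nish} give
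\[
\E\sum_{F_1}(v_ey_e+g_e)+\E\sum_{F_2}\big((1-2\lambda_i)v_{ij}y_{ij}+g^x_{ij}+g^y_{ij}\big)\le\Ent(\sigma)+o(\Psi).
\]
We complete these two sums to
\[
X_1=\E\sum_{e\in\partial S'}(v_ey_e+g_e),\qquad X_2=\E\sum_{i\in S''}\sum_{j\ne i}\big((1-2\lambda_i)v_{ij}y_{ij}+g^x_{ij}+g^y_{ij}\big).
\]
This adds $\E\sum_{F_3}(c_e(S)y_e+O_T(\rho_e))$ with $|c_e|\le2T$. A class meeting $S''$ has at most $\eta|V_a|\le2\eta(|V_a|-1)$ nodes in $S''$, so $\sum_{F_3}\rho_e\le2\eta\kappa(S)$. Apply Lemma~\ref{lem:poi} with $\alpha_e=0$ and $\beta_e=\beta c_e(S)$, and Lemma~\ref{lem:sel} with index $S$. The added amount is at most $\Ent(S)/\beta+C_\beta\eta\E\kappa(S)$, where $C_\beta$ depends only on $\beta$ and $T$. By \eqref{eq:ent},
\begin{equation}\label{eq:up}
X_1+X_2\le\E h(S)+(2/\beta+C_\beta\eta+o(1))\Psi+O(K\log n).
\end{equation}

\underline{3. Lower Bound of $X_1$.}
Since $\binom mj\le(e/\eta)^j$ for $j>\eta m$, we have $\Ent(S')\le K\log(n+1)+\E|S|\log(e/\eta)$. Apply Lemma~\ref{lem:poi} on $\partial S'$ with $\alpha_e=0$ and $\beta_e=-\theta v_e$, and Lemma~\ref{lem:sel} with index $S'$. This gives
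\[
\E\sum_{\partial S'}v_ey_e\ge\E\sum_{\partial S'}\rho_ev_e(1-p_e)-(\theta T^2+o(1))\Psi-O(K\log n).
\]
As $p_ee^{v_e}\le1$, we have $\rho_ev_e(1-p_e)+g_e\ge J_e$. Inequality \eqref{eq:def} holds equally for $J$, and $J(S')\ge c_1\kappa(S')/2$. Hence
\[
J(S')\ge(1+\tfrac\epsilon2)h(S')+\tfrac{\epsilon c_1}4\kappa(S')-\tfrac32\Lambda^J(1-\epsilon).
\]
Finally, $h(S')\ge\delta(|S'|-Kn^\delta)\log n$.

\underline{4. Lower Bound of $X_2$.}
Let $r_i>0$ and $Y_i=\sum_jv_{ij}y_{ij}$. Jensen's inequality and Lemma~\ref{lem:poi} give
\[
r_i\exp\big(-\lambda_i\E[Y_i\mid i\in S'']\big)\le\E e^{-\lambda_iY_i}\le\exp\Big(-\sum_jg^y_{ij}+o(\kappa_i)\Big).
\]
Also, using $pe^v\le1$ and $e^{-\lambda_iv}\le p^{\lambda_i}+e^{-\lambda_0T}$,
\[
\sum_j\big((1-\lambda_i)g^y_{ij}+\lambda_ig^x_{ij}\big)\ge\sum_j\rho_{ij}\big(1-\lambda_i+\lambda_ip_{ij}-e^{-\lambda_iv_{ij}}\big)\ge D_i(\lambda_i)-\kappa_ie^{-\lambda_0T}.
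\]
So node $i$ contributes to $X_2$ at least
\[
r_i\Big[\frac{D_i(\lambda_i)-(1-2\lambda_i)\log(1/r_i)}{\lambda_i}-\Big(\frac{\epsilon c_1}4+o(1)\Big)\kappa_i\Big].
\]
By \eqref{eq:D} and \eqref{eq:lam}, this is at least $r_i(h_i+\epsilon c_1\kappa_i/5)$ if $i$ is not exempt. It is at least $r_i\epsilon c_1\kappa_i/5$ if $i$ is exempt.

\underline{5. Conclusion.}
Combine parts 3 and 4 with \eqref{eq:ex} and the bound $\kappa_i\ge\lambda_0\delta\log n$ for non-exempt nodes. For a constant $c_2>0$ depending only on $c,\epsilon,\delta$,
\[
X_1+X_2\ge\E h(S)+(c_2-\theta T^2-o(1))\Psi-O\big(\Lambda^J(1-\epsilon)+n^\delta(K+R(1-\epsilon))\log n\big).
\]
Choose $\theta$ small, $\beta$ large and then $\eta$ small, so that $\theta T^2+2/\beta+C_\beta\eta<c_2/2$. Comparison with \eqref{eq:up} bounds $\Psi$, and \eqref{eq:ent} bounds $H$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:rate}]
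Fix $\delta$ and a large $T\ge\tau+4$. By \eqref{eq:I}, $I^\tau_e\le(1+o(1))J_e$ uniformly. Indeed, if $p_e\le e^{-T}$ then $I^\tau_e\le J_e$, and otherwise $s\le qe^T\to0$.

Lowering both sampling rates by the factor $1-\xi$, with $\xi=\epsilon/8$, multiplies $D_i$ and $J_e$ by $(1-\xi)^2$. Apply Proposition~\ref{prop:H} to that model with $\epsilon/4$ in place of $\epsilon$. Since $(1-\epsilon/4)(1-\xi)^2\ge1-\epsilon/2$,
\[
H^\xi=O\big(\Lambda_\tau(1-\epsilon)+n^\delta(K+R(1-\epsilon))\log n\big).
\]
For large $n$ we have $b_e\ge\frac12\rho_e(\sqrt{1-2q}-\sqrt{p_e})^2\ge c_1\rho_e/4$. All but at most one of the pairs at a mismatched node are moved, and $\rho_e\le q$. So by Lemma~\ref{lem:transfer}, WEMP mismatches $O(H^\xi)$ nodes with $\kappa_i\ge1$ in expectation.

A node with $\kappa_i<1$ and $h_i\ge2$ has $u_i(1-\epsilon)\le1$ by \eqref{eq:D}, so there are at most $eR(1-\epsilon)$ such nodes. At most $8K$ nodes have $h_i<2$. As $\delta$ is arbitrary, the bound follows.
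\end{proof}

\subsection{Lower Bound on NME}
\begin{proof}[Proof of the lower bound in Theorem~\ref{th:rate}]
By \eqref{eq:fano} it suffices to bound $K+H$ from below. We treat the deficit first. For $R$, by passing to subsequences, we may assume that either $\max_ep_e\to0$ or $s\to0$. Fix $0<\delta\le1/4$.

\underline{1. The Deficit.}
Let $S$ be a union of classes attaining $\Lambda_\infty(1+\epsilon)\ge0$. Then $I^\infty(S)\le h(S)/(1+\epsilon)$, and Lemma~\ref{lem:amb} gives $H\ge\frac{\epsilon}{1+\epsilon}h(S)-|S|$. Only $O(K)$ nodes have $h_i<2(1+\epsilon)/\epsilon$. Hence $\Lambda_\infty(1+\epsilon)\le h(S)=O(K+H)$.

\underline{2. Individual Errors when $\max_ep_e\to0$.}
Here $D_i(\delta)\ge(1-2\delta)\kappa_i$ for large $n$. So $u_i(1-\delta)\ge(1-3\delta)\kappa_i-\delta\log n$, and
\begin{equation}\label{eq:Rsparse}
R(1+\epsilon)\le R(1-\delta)\le n^{4\delta}\Big(1+\sum_ie^{-\kappa_i}\Big).
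\end{equation}
Let $N$ be the set of nodes with no common edge. By \eqref{eq:delta}, $\Delta\ge0$ on $\Gamma_N$, so $H\ge\E\log|\Gamma_N|\ge(\E|N|-K)\log2$. Since $\Pr(i\in N)=e^{-(1+o(1))\kappa_i}$, restricting to nodes with $\kappa_i\le\log n$ gives
\begin{equation}\label{eq:iso}
K+H\ge n^{-o(1)}\sum_ie^{-\kappa_i}.
\end{equation}

\underline{3. Individual Errors when $s\to0$.}
Classes of size below $n^\delta$ contribute at most $Kn^\delta$ to $R$. Take any other class $V_a$ with $u=u_i(1+\epsilon)<\infty$, and drop the index $i$ from $m,h,D,\kappa$. We show, uniformly in the class, that
\begin{equation}\label{eq:class}
H_{V_a}\ge n^{-2\delta-o(1)}me^{-u}.
\end{equation}
Finiteness of $u$ implies $2D(1/2)\le h/(1+\epsilon)$, so $\kappa=O(\log n)$.

Choose $W\subseteq V_a$ of size $m'=\lceil m/\log^3n\rceil$. The sums $Z_i=\sum_{j\notin W}z_{ij}$, $i\in W$, are independent and identically distributed. The function $\phi(\lambda)=-\log\E e^{-\lambda Z_i}$ is concave and vanishes at $0$ and $1$. For one pair,
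\[
1-\E e^{-\lambda z_e}=\E_{\bar P}\big[(1-\lambda)L+\lambda-L^{1-\lambda}\big].
\]
The cell $(1,1)$ gives the corresponding term of $D(\lambda)$. The integrand lies in $[0,(L-1)^2]$, so \eqref{eq:cells} controls the other cells. Thus $\phi=D+o(\log n)$ uniformly on $[0,1]$.

Put $h'=h/(1+\epsilon/2)$. Let $\lambda$ be the least point of $[\delta,1/2]$ with
\begin{equation}\label{eq:choice}
2\phi(\lambda)+(1-2\lambda)\phi'(\lambda)\le h'.
\end{equation}
The inequality is strict at $1/2$, so $\lambda$ exists and $\lambda<1/2$.

Under the tilt by $e^{-\lambda Z_i}$, the mean of $Z_i$ is $\phi'(\lambda)$. Its variance is $O(\log n)$, because $L^{1-\lambda}\log^2L\le C_\delta|L-1|$ and $\E_{\bar P}|L_e-1|\le4\rho_e$. Let
\[
N=\{i\in W:\ |Z_i-\phi'(\lambda)|\le\log^{2/3}n\}.
\]
Chebyshev's inequality and undoing the tilt show that $\nu=\Pr(i\in N)$ satisfies $\log\frac1\nu=\phi(\lambda)-\lambda\phi'(\lambda)+o(\log n)$.

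The pairs inside $W$ are independent of $N$. Each has $m'I^\infty_e\le m'\rho_e(\log\frac1{p_e}+4)=o(1)$: use $m'\rho_e=O(\log^{-2}n)$ if $p_e\ge n^{-2}$, and $m'\rho_e\le np_e$ otherwise. Moreover $\E\log|N|!\ge m'\nu\log(m'\nu/e)$ by convexity, and $\Ent(N)\le m'\nu\log(e/\nu)$. Lemma~\ref{lem:amb} and \eqref{eq:choice} now give
\[
H_{V_a}\ge m'\nu\big[h-2\log\tfrac1\nu-\phi'(\lambda)-o(\log n)\big]\ge m'\nu\,[h-h'-o(\log n)]\ge m'\nu .
\]

It remains to compare $\nu$ with $e^{-u}$. If $\lambda>\delta$, equality holds in \eqref{eq:choice}, so $\phi-\lambda\phi'=(\phi-\lambda h')/(1-2\lambda)$. If $\lambda=\delta$, concavity gives $\phi-\lambda\phi'\le\phi/(1-\lambda)$. In both cases
\[
\phi(\lambda)-\lambda\phi'(\lambda)\le\frac{\phi(\lambda)-\lambda h'}{1-2\lambda}+2\delta\log n\le u+2\delta\log n .
\]
The last step uses $\phi(\lambda)-\lambda h'\le D(\lambda)-\lambda h/(1+\epsilon)$, which holds for large $n$ because $\lambda h\ge\delta^2\log n$. This proves \eqref{eq:class}. Sum over the classes, and let $\delta\to0$ in parts 2 and 3.
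\end{proof}

\section{The Impact of Overlapping Communities}
We now evaluate the theorems in three settings. Let $f(p)=p\log\frac1p-p+p^2$. When $s\to0$, \eqref{eq:I} gives $I^\infty_e=s_1s_2(f(p_e)+o(1))$ uniformly.

\subsection{Sparse Underlying Networks}
\begin{corollary}\label{cor:sparse}
If $\max_ep_e\to0$, then for any communities and sampling rates both $K+\Ew$ and $K+\Eopt$ equal $n^{o(1)}(K+\sum_ie^{-\kappa_i})$.
\end{corollary}
\begin{proof}
The lower bound follows from \eqref{eq:iso} and \eqref{eq:fano}. For fixed $\tau$ and large $n$ we have $I^\tau_e\ge(\tau-1)\rho_e$. Hence
\[
\Lambda_\tau(1-\delta)\le\sum_i\big(h_i-\tfrac{\tau-1}4\kappa_i\big)_+\le n^{4/(\tau-1)}\log n\sum_ie^{-\kappa_i}.
\]
Use Theorem~\ref{th:rate} and \eqref{eq:Rsparse}, with $\tau$ arbitrarily large and $\delta$ arbitrarily small.
\end{proof}

\subsection{A Fixed Number of Communities}
Let $K$ be fixed, let $|V_a|/n\to\mu_a>0$, and let the probabilities $p_{ab}\in(0,1)$ between classes be fixed. Let $s\to0$ and $s_1s_2=\zeta\log n/n$ for a constant $\zeta>0$. Define
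\[
\zeta^*=\max_{\emptyset\ne\mathcal S\subseteq\{1,\dots,K\}}\frac{2\sum_{a\in\mathcal S}\mu_a}{\sum_{(a,b):\,a\in\mathcal S\text{ or }b\in\mathcal S}\mu_a\mu_bf(p_{ab})},\qquad
u=\min_a\sup_{0\le\lambda<1/2}\frac{\zeta d_a(\lambda)-\lambda}{1-2\lambda},
\]
where $d_a(\lambda)=\sum_b\mu_bp_{ab}(1-\lambda+\lambda p_{ab}-p_{ab}^\lambda)$.

\begin{corollary}\label{cor:fixed}
If $\zeta<\zeta^*$, then $\Eopt=\Omega(n)$. If $\zeta>\zeta^*$, then $\Ew=o(n)$. If moreover $2\zeta d_a(1/2)\neq1$ for all $a$, then both $1+\Ew$ and $1+\Eopt$ equal $n^{(1-u)_++o(1)}$.
\end{corollary}
\begin{proof}
The $z_e$ are bounded above, so $\Lambda_\tau=\Lambda_\infty$ for a constant $\tau$. Deficits are attained on unions of classes. So $\Lambda_\infty(1)=\Omega(n\log n)$ below $\zeta^*$, while above it $\Lambda_\infty(1-\epsilon)=0$ for small $\epsilon$ and large $n$. Theorem~\ref{th:thr} gives the first two claims.

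The supremum for class $a$ is convex in $\zeta$. It is finite, hence continuous, where $2\zeta d_a(1/2)<1$, and infinite where $2\zeta d_a(1/2)>1$. Let $\epsilon\to0$ in Theorem~\ref{th:rate}.
\end{proof}

For one class, $\zeta^*$ and the solution of $2\zeta d_1(1/2)=1$ are the two thresholds of \cite{WXY}. At $p=1/2$ they are about $20.7$ and $23.3$. At $\zeta=22$ the corollary gives $u\approx0.32$, so WEMP mismatches about $n^{0.68}$ users and no estimator has a smaller exponent.

\subsection{A Growing Number of Communities}
Let each user join each of $Q$ communities independently with probability $\omega$. As in \cite{Fu}, users sharing $x$ communities are linked with probability $p(x)=1/(1+a_0e^{-x})$, where $a_0>0$ is fixed. Errors are now averaged over the memberships too.

\begin{corollary}\label{cor:grow}
Suppose $Q\omega\to\infty$, $Q\omega^2\to\bar x<\infty$ and $Qh_{\rm b}(\omega)/\log n\to\gamma<1$. Let $s\to0$ and $s_1s_2=\zeta\log n/n$. Put $\bar f=\E f(p(X))$ with $X\sim\mathrm{Poisson}(\bar x)$. If $\zeta\bar f>2(1-\gamma)$, then $\Ew=o(n)$. If $\zeta\bar f<2(1-\gamma)$, then $\Eopt=\Omega(n)$.
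\end{corollary}
\begin{proof}
With probability tending to one, user $i$ has $(1+o(1))Q\omega$ memberships, so its membership vector has probability $n^{-\gamma+o(1)}$. Given such a vector, the numbers of communities shared with the other users are independent and asymptotically Poisson$(\bar x)$. Thus $h_i/\log n\to1-\gamma$ and $I^\infty(\{i\})/\log n\to\zeta\bar f$ in probability. Both ratios are bounded, and the $z_e$ are bounded above. For a large constant $\tau$,
\[
\Lambda_\tau(1-\epsilon)\le\sum_i\Big(h_i-\frac{1-\epsilon}2I^\infty(\{i\})\Big)_+,\qquad\Lambda_\infty(1)\ge\sum_i\Big(h_i-\frac12I^\infty(\{i\})\Big).
\]
Above the threshold the first bound has mean $o(n\log n)$ for small $\epsilon$. Below it the second has mean $\Omega(n\log n)$. Theorem~\ref{th:thr} completes the proof, since $h_i\le\log n$ and in expectation only $o(n)$ nodes have $h_i<\frac{1-\gamma}2\log n$.
\end{proof}

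Overlap therefore has two effects. It shrinks the classes in which users hide, which gives the factor $1-\gamma$. It also raises edge probabilities, and this need not help the adversary, because $f(p)\to0$ as $p\to1$.

\section{Conclusion}
We replaced the sufficient conditions of \cite{Fu} by an information deficit with a converse, and we identified the polynomial order of the node mapping error. WEMP attains the optimal order for both sparse and dense underlying networks. Theorem~\ref{th:rate} does not resolve errors below the number of classes. When constant and vanishing edge probabilities coexist, the deficits on its two sides may differ. These cases, and the computational cost of reaching the bounds, remain open here.

\end{document}
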